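# Annealed Value Iteration: Approximating Almost All Binary Simple Stochastic Games in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random simple stochastic games (SSGs) are used to benchmark value iteration (VI), and they have proved surprisingly hard for it. We study games with $n$ inner states, two uniformly random successors per state, one goal and one sink. A constant fraction of the states toss coins whose biases are bounded away from 0 and 1. Every other state belongs to either player with probability $1/2$. This includes the uniform distribution on Condon's games.

We give a randomized variant of VI that, with probability $1-o(1)$, approximates all values within $\varepsilon$ using $\log^{O(1)}(n/\varepsilon)$ linear-time updates. Here $\varepsilon\ge 2^{-n^a}$ for a constant $a>0$. Classical VI needs $\Omega(n)$ updates with constant probability. If the biases have a bounded density, we also find *optimal* strategies in $n\log^{O(1)}n$ arithmetic operations, by an algorithm that never errs and gives up with probability $o(1)$. The analysis rests on an identity that holds for every binary arena: random owners produce the same distribution of values as random choices of edges.

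## 1 Introduction

**Simple stochastic games** [2] model systems that face both an adversary and random events. Maximizer and Minimizer move a token along a graph, some moves are made by chance, and the players compete over the probability of reaching a goal.

**Algorithms** for SSGs have changed in two ways. In theory, the problem was recently shown to be solvable in polynomial time [5,6]. The degree is high: an explicit analysis of the method for deterministic mean-payoff games gives the exponent 175 [7]. In practice, tools use value iteration, which has acquired sound stopping criteria in bounded VI (BVI) [3] and optimistic VI (OVI) [4,1].

To compare such methods, Azeem, Evangelidis, Křetínský, Slivinskiy and Weininger [1] designed a random generator of SSGs. They found that random games with 10,000 states can be harder than much larger case studies. They also found that strategies guessed from approximate values are almost always optimal. This raises two questions. Is a random game inherently expensive to solve? And can the success of guessing be proved?

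**Our contribution.** We answer both questions for a binary random model. Our starting point is one step of the generator in [1], which assigns states to the players by fair coin tosses. When each choice is between two edges, this step makes an optimal strategy profile *uniformly distributed and independent of the graph*.

*First algorithm.* We put random bonuses on the edges and gradually shrink them to zero. At every stage, profiles that are optimal up to a small fraction of the bonuses behave like uniformly random ones, and so their Markov chains mix quickly. Other profiles may contain long deterministic cycles, but after a first, strongly discounted stage the iteration never meets them. The long wait for the goal or sink is removed by restarting the play and bisecting on the price of a restart.

*Second algorithm.* With continuously distributed biases, distinct values are well separated. We can therefore guess the order of the values, and we show how to verify the guess in near-linear time.

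**Our results** are the following, where the random model is that of Section 2.3.

- We approximate all values of a random game within $\varepsilon\ge2^{-n^a}$ using $\log^{O(1)}(n/\varepsilon)$ updates, with probability $1-o(1)$ (Section 3).
- For biases with bounded density, we compute certified optimal strategies in near-linear time, with probability $1-o(1)$ (Section 4).
- We determine the law of the values under uniformly random owners on every binary arena (Section 5).
- We show that classical VI needs $\Omega(n)$ updates on a constant fraction of the random games (Section 6).

**Related work.** Random parity games of sufficiently large degree are solved in quadratic time in [8]. Smoothed polynomial bounds for deterministic discounted and mean-payoff games appear in [9,10]. From [9] we take the observation that the weight of an unused edge does not affect the solution. A generator of stopping SSGs is given in [11], and the complexity of games with random owners is studied in [12].

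The bijection behind Section 5 is a form of the outmap bijection for P-matrix complementarity problems and unique sink orientations [13,14], which are related to SSGs in [15]. A similar identity holds for random-turn selection games [16]. Our count along a parameter interval follows the sign-invariant analysis of pivoting [17,18]. That analysis gives polynomially many pivots; our aim is near-linear total work.

We also use relative VI [19], anchored iteration [20] and the recovery of strategies from values [21]. Fast mixing is known for random digraphs [22], but we need it simultaneously for all near-optimal profiles. We know of no earlier near-linear bound for uniformly random SSGs.

## 2 Preliminaries

### 2.1 Simple stochastic games

A binary *arena* has inner states $1,\dots,n$ and two terminals, the goal $\mathsf f$ and the sink $\mathsf z$. We write $S$ for the set of all $N=n+2$ states. Each inner state $s$ has two edges $(s,0),(s,1)$ with *heads* $s_0,s_1\in S$. Loops and parallel edges are allowed. An inner state is either *controlled* or a *chance* state. A chance state takes its edges with probabilities $p_s$ and $1-p_s$, and $p_s$ is its *bias*.

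An *ownership* $\omega$ assigns $\max$ or $\min$ to each controlled state and turns the arena into an SSG. A *profile* $\pi$ chooses one edge at each controlled state and turns the arena into a Markov chain. In both cases the *value* $V(s)$ is the (optimal) probability of reaching $\mathsf f$ from $s$. Memoryless deterministic strategies suffice [2]. We do not assume that the game is stopping.

### 2.2 Value iteration

The Bellman operator $\mathcal B$ sets $\mathsf f$ to 1 and $\mathsf z$ to 0. At an inner state it takes the maximum, minimum or weighted average over the two heads. The value is the least nonnegative $U$ with $\mathcal BU\le U$, and $\mathcal BV=V$. Classical VI computes $L_k=\mathcal B^kL_0$, where $L_0$ is the indicator of $\mathsf f$.

For $\kappa\in[0,1)$ put $\lambda=1-\kappa$. Let $V_\kappa$ be the value when each move is diverted to $\mathsf z$ with probability $\kappa$. Then $V_\kappa\le V$. Since there are finitely many profiles, $V_\kappa\to V$ as $\kappa\to0$.

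We write $\|x\|$ for the maximum norm, $\bar x$ for the mean over $S$, and $\operatorname{sp}(x)=\max x-\min x$. Running times count arithmetic operations, comparisons and uniform random draws.

### 2.3 Random games

Fix $q\in(0,1)$ and a distribution $\mathcal D$ on $[b,1-b]$, where $b>0$. The game $\mathcal G(n,q,\mathcal D)$ is drawn by the following independent choices.

- Each inner state is a chance state with probability $q$, with a bias drawn from $\mathcal D$.
- Each head is uniform in $S$.
- Each controlled state has a uniformly random owner.

For $q=1/3$ and fair coins, this is the uniform distribution on Condon's games with $n$ labelled inner states. The *random chain* is the same random arena with an independent, uniformly random profile. Constants may depend on $q$ and $\mathcal D$, and $n$ is assumed to be large.

## 3 Annealed Value Iteration

Let $K$ be a sufficiently large constant, and let $\Lambda=\ln(n/\varepsilon)$. Set
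$$\kappa=(\varepsilon/n)^K,\quad \rho=\varepsilon\kappa/16,\quad \ell=\lceil K^2\ln\Lambda\rceil,\quad H=\lceil\ln^Kn\rceil,\quad \gamma=H^{-2},\quad\theta=H^{-4}.$$

A *short cycle* is a simple directed cycle of at most $\ell$ controlled states. Its edges are *cycle edges*. A controlled state on no short cycle is *free*. An arena is *regular* if its short cycles are pairwise disjoint and cover at most $\sqrt n$ states. Optimal play may stay on a short cycle forever, so these cycles are solved exactly within each update.

For every edge $(s,i)$ of a controlled state, draw an independent *noise* $\xi_{s,i}$ uniformly from $[-1,1]$. Given a noise level $\nu\in[0,1]$ and a price $c\in[0,1]$, the *update* $y=T_{\nu,c}\,x$ is defined by
$$
\begin{aligned}
y(\mathsf f)&=\bar x+1-c,\qquad y(\mathsf z)=\bar x-c,\\
y(s)&=\lambda\big(p_sx(s_0)+(1-p_s)x(s_1)\big)+\kappa x(\mathsf z)&&\text{for chance }s,\\
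y(s)&=\omega_s(Q_{s,0},Q_{s,1})&&\text{for controlled }s,
\end{aligned}\tag{1}
$$
where
$$
Q_{s,i}=\begin{cases}\lambda y(s_i)+\kappa x(\mathsf z)&\text{if }(s,i)\text{ is a cycle edge},\\ \nu\xi_{s,i}+\lambda x(s_i)+\kappa x(\mathsf z)&\text{otherwise.}\end{cases}
$$
Thus a finished play restarts at a uniformly random state and pays $c$ for doing so.

Composing the equations around a short cycle gives $y(s)=\Phi(y(s))$. The map $\Phi$ contracts its argument towards $x(\mathsf z)$ and then clamps it to an interval. Its unique fixed point is therefore $\Phi(x(\mathsf z))$, and an update costs $O(n)$ operations.

**Algorithm 1** (annealed value iteration).

```
 1  find the short cycles; if the arena is not regular, return L = 0
 2  draw the noise ξ;  [lo, hi] ← [0, 1]
 3  repeat ⌈log₂(1/ρ)⌉ times
 4      c ← (lo + hi)/2;  x ← 0
 5      for ν = 1, 1−γ, (1−γ)², ..., ending with the first ν ≤ ρ/3
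 6          u ← x
 7          repeat H⁵ times:  u ← θx + (1−θ) T_{ν,c} u
 8          x ← u
 9      r ← T_{0,c} x − x
10      if ‖r‖ ≤ 2ρ, return L = x − x(z) − ε/4
11      if r(z) > 0 then lo ← c else hi ← c
12  return L = 0
```

**Theorem 1.** *There is a constant $a>0$ such that the following holds for $2^{-n^a}\le\varepsilon\le1/2$. Algorithm 1 performs $\Lambda^2\log^{O(1)}n$ updates and $n\Lambda^{O(1)}$ operations. Its output always satisfies $L\le V$. On $\mathcal G(n,q,\mathcal D)$ it also satisfies $V\le L+\varepsilon$, with probability $1-O(1/\log n)$ over the game and the noise.*

The proof is in Appendix A. The noise is internal to the algorithm: $V$ is the value of the unperturbed, undiscounted input. Algorithm 1 does not certify the upper bound $L+\varepsilon$ on an individual input.

## 4 Precise Annealed Value Iteration

Like the precise algorithm of [1], our second algorithm guesses from approximate values and then verifies. It avoids solving a Markov chain exactly. Put $\sigma=\exp(-\ln^6n)$.

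**Algorithm 2.** Give up if any check fails.

1. Compute $L$ by Algorithm 1 with $\varepsilon=\sigma^2$. Sort the states by $L$ and cut the list at every gap larger than $\sigma/2$. This gives ordered *classes*. Check that there are at least two, with $\mathsf z$ in the bottom class and $\mathsf f$ in the top class.
2. Call a chance state *splitting* if one of its edges leaves its class. Check that the top and bottom classes have no splitting state and that every other class has exactly one. Check that the class of each Maximizer (Minimizer) state is the higher (lower) of the classes of its heads.
3. Form the *quotient chain* on the classes. The top and bottom classes are absorbing, and every other class moves like its splitting state. Let $\tilde W$ be 1 on the top class, 0 on the bottom class, and the $L$-value of any member elsewhere. Let $r$ be the largest error of $\tilde W$ in the equations of this chain, and $d$ the largest distance to the set of absorbing classes. Check that $d<\infty$ and that $\tilde W$ increases by more than $2rd\,b^{-d}$ from each class to the next.
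4. Delete the edges of controlled states that leave their class. Grow an *attractor* from $\{\mathsf f\}$. A Maximizer or chance state enters once some remaining edge leads into the attractor, and a Minimizer state enters once all its remaining edges do. Check that all states outside the bottom class enter.
5. At each Maximizer state of the attractor, output the edge that made it enter. At every other controlled state, output any remaining edge.

**Theorem 2.** *Algorithm 2 uses $n\log^{O(1)}n$ operations. On every binary game with biases in $[b,1-b]$, it either gives up or returns strategies for both players that are optimal from all states. If $\mathcal D$ has a bounded density, it gives up on $\mathcal G(n,q,\mathcal D)$ with probability $O(1/\log n)$.*

The proof is in Appendix B.

## 5 Random Generation of Owners

**Theorem 3.** *For every binary arena and every $\kappa\in[0,1)$, there is a bijection $\omega\mapsto\pi$ from ownerships to profiles such that the game $\omega$ and the chain $\pi$ have the same vector $V_\kappa$. In particular, uniformly random owners and a uniformly random profile give $V_\kappa$ the same law.*

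We need the argument for other equations too. Consider a finite system in an unknown vector $u$. It consists of affine equations and, for each controlled state $s$, an equation
$$u_s=\mathrm{op}_s\big(Q_{s,0}(u)+t_{s,0},\;Q_{s,1}(u)+t_{s,1}\big)$$
with affine $Q_{s,i}$ and real parameters $t_{s,i}$. An ownership interprets $\mathrm{op}_s$ as $\max$ or $\min$. A profile interprets it as the selection of one argument.

**Lemma 1.** *Suppose that the system has a unique solution for every $t$, under every ownership and under every profile. Then for $t=0$ there is a bijection $\omega\mapsto\pi$ such that $\omega$ and $\pi$ have the same solution. In particular, each edge chosen by $\pi$ attains its owner's optimum.*

*Proof.* The solution $u^\pi$ is affine in $t$ and does not depend on the parameters of the edges that $\pi$ omits. Hence, at $u^\pi$, the difference between the two arguments of $\mathrm{op}_s$ is a nonconstant affine function of $t$. For $t$ outside finitely many hyperplanes, all these differences are nonzero.

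For such $t$, each $\pi$ determines a unique ownership under which all its choices are optimal at $u^\pi$. If two profiles determine the same ownership, then both their solutions solve its system and so coincide. As there are no ties, the two profiles coincide. The map is thus injective, and hence bijective.

Now let $t\to0$ along a sequence on which the bijection is constant. By continuity, $u^\pi$ still solves the system of the corresponding ownership at $t=0$. ∎

*Proof of Theorem 3.* For $\kappa>0$ the discounted Bellman equations define a contraction, so Lemma 1 applies. For $\kappa=0$, let $\kappa\to0$ along a sequence on which the bijection is constant. ∎

## 6 Comparison with Classical Value Iteration

**Theorem 4.** *There is a constant $c_0>0$ such that, with probability at least $c_0$, the game $\mathcal G(n,q,\mathcal D)$ satisfies $V(1)-L_k(1)\ge c_0$ for all $k\le c_0n$.*

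The proof is in Appendix C. The synchronous versions of BVI [3] and of OVI [1, Algorithm 1], started from $L_0$, return some $L_k$ as their lower bound. On a constant fraction of these games they therefore need $\Omega(n)$ updates, even for a small constant precision. Algorithm 1 needs polylogarithmically many.

## 7 Conclusion

In the binary random model, the slow convergence of VI can be removed, and with continuous biases guessing and verifying optimal strategies provably succeeds. The results are asymptotic. We have not optimized the powers of the logarithms, and we make no claim about practical running times.

Two questions remain open here. The first is whether Theorem 2 holds for fair coins. The second concerns states with three or more actions, or unequal probabilities for the two owners, where our bijection argument does not apply. In particular, the benchmarks of [1] have more actions per state and a different wiring, so our running-time bounds do not cover them.

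## A Proof of Theorem 1

We outline the argument before giving the lemmas.

**Soundness** follows from the contraction property in A.1.

**Convergence** has three steps. Near-optimal profiles resemble uniformly random ones (Lemma 2), so their chains expand (Lemma 3) and mix (Lemma 4). Consequently, a small residual forces a small distance to the solution (Lemmas 5 and 6). The iteration can then follow the solution as the noise shrinks (Lemma 7).

**The discount** $\kappa$ is removed by Theorem 3 and a bound on distances in the random chain (Lemma 8).

We choose $a$ after $K$, small enough that $\ell\le\frac1{10}\log_2n$ and $\Lambda^{2K+2}\le\sqrt n$. The constants in Lemmas 3, 4 and 8 do not depend on $K$.

### A.1 The update operator

Let the arena be regular and let $T=T_{\nu,c}$. The operator commutes with adding constants. For $e=x-x'$ we have
$$\lambda\min e+\kappa e(\mathsf z)\le Tx-Tx'\le\lambda\max e+\kappa e(\mathsf z).\tag2$$
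To see this, let $D=\max(Tx-Tx')$ and consider (1) at a maximizing state. It either gives the upper bound directly, using $\kappa\le1/N$ at terminals, or it gives $D\le\lambda D+\kappa e(\mathsf z)$, that is, $D\le e(\mathsf z)$. The lower bound is symmetric.

Thus $T$ is nonexpansive in $\|\cdot\|$ and contracts $\operatorname{sp}$ by the factor $\lambda$. For $\beta\in(0,1]$ there is consequently a *solution* $x^*$, unique up to constants, with $\beta Tx^*=x^*+g$ for some number $g$. It depends continuously on $c$.

All of this remains true under a profile, and after adding parameters $t_{s,i}$ to the $Q_{s,i}$. So Lemma 1 applies to the system $y=Tx$, $\beta y=x+g$, $x(\mathsf z)=0$.

Write $\operatorname{res}(x)=\operatorname{sp}(Tx-x)$. For $\beta=1$, applying (2) at the extreme coordinates of $x-x^*$ gives
$$\min(Tx-x)\le g\le\max(Tx-x)\qquad\text{for all }x.\tag3$$

### A.2 Near-optimal profiles

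Fix $\beta,\nu\in(0,1]$ and a constant $\eta\in(0,1)$. An edge of a free state is *near-optimal at $c$* if its $Q$-value at the solution is within $\eta\nu$ of the owner's optimum. A profile is near-optimal at $c$ if its edges at all free states are. Its choices on short cycles are unrestricted.

**Lemma 2.** *Fix a regular arena, and prescribe one edge at each of $k$ free states. Over the owners and the noise, the probability that for some $c\in[0,1]$ all prescribed edges are near-optimal at $c$ is at most $(4k+1)\big(\frac{1+\eta}2\big)^k$.*

*Proof.* For a profile $\pi$, let $\Delta^\pi_s(c)$ be $Q_{s,0}-Q_{s,1}$ at the solution under $\pi$. This is affine in $c$. Call $c$ *critical for $\pi$* if $c=0$ or if $|\Delta_s^\pi(c)|=\eta\nu$ for one of the $k$ states.

Fix the noise, and suppose that the event holds for $\omega$. Let $c$ be the least price at which it holds, and let $\pi$ correspond to $\omega$ under Lemma 1 at this price. By continuity, $c$ is critical for $\pi$. Moreover,
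$$|\Delta^\pi_s(c)|\le\eta\nu\quad\text{wherever }\pi\text{ differs from the prescription.}\tag4$$
The pair $(\pi,c)$ determines $\omega$. It therefore suffices to bound, for a uniformly random $\pi$, the expected number of critical $c$ that satisfy (4).

Fix $\pi$, and condition on all noise except that of the $k$ edges which $\pi$ omits at the given states. The solution under $\pi$ is now determined. Each $\Delta_s^\pi$ is a fixed affine function of $c$ plus an independent uniform variable on $[-\nu,\nu]$. At a given $c$, each condition in (4) thus holds independently with probability at most $\eta$. Averaging over $\pi$, the price $c=0$ contributes at most $(\frac{1+\eta}2)^k$.

Each of the $k$ states almost surely defines at most two critical prices. Conditioning also on its own noise shows that these contribute at most $2(\frac{1+\eta}2)^{k-1}$. Summing gives the bound. ∎

Given $\pi$, a short cycle is *closed* if $\pi$ chooses all its edges. Follow $\pi$ from the head of an edge until a chance state, a terminal or a closed cycle is met. The *end* of the edge is that chance state or terminal, or $\mathsf z$ in the last case. The *ball* $B(A,w)$ consists of the states reachable from $A$ in the chain $\pi$ along a path of probability at least $w$.

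**Definition.** For constants $C_0,\alpha,\delta$, a profile is *good* if it has the following properties.

- **(G1)** From every state, $\pi$ meets a chance state, a terminal or a closed cycle within $\ln^2n$ steps.
- **(G2)** For every set $A$ of $k$ chance states with $1\le k\le\alpha n$, at most $k+C_0k/\ln(n/k)$ of their $2k$ edges have their end in $A$.
- **(G3)** If $|A|,|A'|\le\delta n$ and two balls $B(A,w)$, $B(A',w')$ each have at least $\alpha n$ states, then they share at least $\delta n$ states.

**Lemma 3.** *The random arena is regular with probability $1-O(n^{-2/5})$. There are positive constants $C_0,\alpha,\delta,\eta$ and $\chi>1$, with $\delta<\alpha$ and $C_0/\ln(1/\alpha)\le1/4$, such that the following holds for all fixed $\beta,\nu$. The probability that the arena is regular and that some profile is near-optimal at some $c$ but not good is $O(n^{-1/2}+\chi^{-\ell/2})$.*

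*Proof. Regularity.* Two intersecting short cycles contain a cycle with an attached path, having $v\le2\ell$ states and $v+1$ edges. The expected number of such subgraphs is $O(\ell^44^\ell/n)$. The expected number of states on short cycles is at most $\sum_{j\le\ell}2^j\le2n^{1/10}$. Markov's inequality gives the first claim.

*Traces.* We trace an edge while maintaining a set of marked states.

- If its head is marked, stop with a *collision*.
- Otherwise, if the head is a chance state, a terminal or on a closed cycle, stop.
- If the head is an unmarked free state, mark it and continue along the edge chosen by $\pi$.
- In the remaining case the head is on a short cycle. Mark the whole cycle and continue along the edge by which $\pi$ first leaves it.

The *record* of a trace lists the newly marked states, the edges followed and the edges of the marked cycles. No edge is recorded twice. Consider a possible list of records that marks $M$ controlled states. By Lemma 2, the probability that it arises from a near-optimal profile in a regular arena is at most $4M+1$ times the following *weight*: a factor $1/N$ for each recorded head, and a factor $(1-q)(1+\eta)/2$ for each free state.

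Choose $\eta_0\in(0,1)$ and $\chi\in(1,2)$ with $(1-q)(1+\eta_0)\chi<1$, and let $\eta\le\eta_0$. Multiply each weight by $\chi^M$ and sum over the possibilities for one marking step.

- Free states contribute at most $(1-q)(1+\eta_0)\chi$.
- A cycle of length $j$ has at most $n^j$ labellings, $2^j$ choices of cycle edges and $j$ exits. It fixes $j+1$ heads. So cycles contribute at most $\sum_{j\le\ell}j(2\chi)^j/N=o(1)$.

The sum over all finite sequences of marking steps is therefore at most a constant $\Gamma\ge1$.

*(G1).* Start a trace at a state, with nothing marked. The absence of an entering edge costs a factor $N$. If (G1) fails, some such trace marks more than $\ln^2n$ states or has a collision. The first event has probability at most $N\Gamma\sup_{M>\ln^2n}(4M+1)\chi^{-M}=O(1/n)$.

A collision closes a directed cycle among the marked states, through an edge that is not a cycle edge. This forces $M>\ell$. The colliding head has at most $M$ possibilities, so this event has probability at most
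$$N\Gamma\sup_{M>\ell}(4M+1)\chi^{-M}\frac MN=O(\chi^{-\ell/2}).$$

*(G2).* Let $j$ be the least integer above $k+C_0k/\ln(n/k)$. We may assume $j\le2k$. Mark $A$, and trace in turn $j$ edges whose ends are in $A$. Every trace has a collision. Summing over $A$ and these edges bounds the probability by
$$\binom nk4^k\,\Gamma^{2k}\sup_M\,(4M+1)\chi^{-M}\Big(\frac{k+M}n\Big)^j\le C_1^k\Big(\frac kn\Big)^{j-k}.$$
Here we used $\binom nk\le(en/k)^k$ and $\chi^{-M/2}(1+M/k)^{2k}\le\big(\sup_{x\ge0}\chi^{-x/2}(1+x)^2\big)^k$. The constant $C_1$ does not depend on $C_0$.

Since $j-k$ is at least 1 and at least $C_0k/\ln(n/k)$, the bound is at most $(k/n)^{1/2}(C_1e^{-C_0/2})^k$. For large $C_0$ its sum over $k$ is $O(n^{-1/2})$. Now choose $\alpha\in(0,1)$ with $C_0/\ln(1/\alpha)\le1/4$.

*(G3).* Fix the types of the states, the biases, a profile, and $A,A'$. Take $\delta\le\alpha^2/8$. Explore from $A$ by Dijkstra's algorithm, revealing one head at a time in decreasing order of path probability. Let $Y$ be the first $\lceil\alpha n\rceil$ states discovered, including $A$. Every ball around $A$ with at least $\alpha n$ states contains $Y$, and if the exploration ends earlier there is no such ball. Then explore from $A'$ in the same way to obtain $Y'$.

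Suppose that $|Y\cap Y'|<\delta n$. At least $\alpha n-3\delta n\ge\alpha n/2$ discoveries of the second exploration then use edges of states outside $Y$. The heads of these edges were not revealed before. Given the past, each such discovery is uniform among the states not yet in $Y'$. While the intersection is smaller than $\delta n$, it lies in $Y$ with probability at least $\alpha/2$. By Chernoff's bound, the supposed event has probability at most $e^{-\alpha^2n/32}$.

For small $\delta$ there are at most $e^{\alpha^2n/64}$ pairs $(A,A')$. Now sum over all profiles, applying Lemma 2 to all free states. The result is at most $(4n+1)2^{\sqrt n}e^{\eta n-\alpha^2n/64}$. This is exponentially small for $\eta=\min(\eta_0,\alpha^2/128)$. ∎

### A.3 Good profiles mix

Fix a good profile in a regular arena. Let $P$ be its transition matrix with two changes: terminals move to a uniformly random state, and states on closed cycles move to $\mathsf z$. With $\tau=\ln^{-4}n$, define the probability vectors
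$$\mu_s=\tau\sum_{j\ge0}(1-\tau)^jP^j(s,\cdot).$$

**Lemma 4.** *There is a constant $C_2$ with $\sum_u\min(\mu_s(u),\mu_{s'}(u))\ge\ln^{-C_2}n$ for all $s,s'$.*

*Proof.* Let $\mu=\mu_s$. We have $\mu\ge(1-\tau)^j\mu P^j$, and hence
$$\mu\ge\tfrac12\mu P^j\qquad\text{for }j=O(\ln^3n).\tag5$$
We show that $\mu\ge1/(n\ln^{O(1)}n)$ holds in one of two places: either everywhere, or on a ball with at least $\alpha n$ states around a set of at most $\delta n$ states, except on short cycles. By (G3) and regularity, any two such regions share at least $\delta n-\sqrt n$ states. This will prove the lemma.

Let $\zeta$ be an inverse power of $\ln n$, to be fixed below. If $\mu(\{\mathsf f,\mathsf z\})\ge\zeta$, then $\mu\ge\zeta/(2N)$ everywhere. So assume the opposite. Call an edge of a chance state a *leak* if its end is a terminal. Summing (5) over $j\le\ln^2n+2$ and using (G1) gives two facts.

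- The chance states have total measure at least $1/(4\ln^2n)$.
- A step from the distribution $\mu$ takes a leak with probability at most $\zeta'=3\zeta\ln^2n$.

Sort the chance states by measure and compare with the harmonic series. After discarding states if necessary, we obtain a set $A_0$ of $k_0\le\delta n$ chance states, each of measure at least $h_0$, with $F_0=k_0h_0=\Omega(\ln^{-3}n)$.

We grow a set $A$ from $A_0$. Each state of $A_0$ has *mass* $h_0$. The *flow* of an edge of a state in $A$ is its probability times the mass of that state. While $k=|A|<\alpha n$, process an unprocessed edge of largest flow $h$. If its end is a chance state outside $A$, add that state with mass $h$. Otherwise the edge is a leak, or its end is in $A$ and we call it a *repeat*.

The processed flows never increase. So all masses are at least $h$, and all unprocessed flows lie in $[bh,h]$. Let $F$ be the total unprocessed flow. It starts at $F_0$ and decreases only at leaks and repeats.

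By (G2), at most $k_0+C_0k/\ln(n/k)$ repeats have occurred while $|A|\le k$. Consider the sum of $1/|A|$ over all repeats. Those with $2^ik_0\le|A|<2^{i+1}k_0$ contribute at most
$$2^{-i}+\frac{2C_0}{\ln\big(n/\min(2^{i+1}k_0,\alpha n)\big)}.$$
The sum over $i$ is $O(\ln\ln n)$. Hence, for a constant $C_3$ independent of $\zeta$,
$$\prod_{\text{repeats}}\Big(1+\frac2{b|A|}\Big)\le\ln^{C_3}n.$$
Put $F_*=F_0/(2\ln^{C_3}n)$, and choose $\zeta=\ln^{-C_3-6}n$, so that $\zeta'\le F_*/16$.

We prove by induction that $F\ge F_*$ throughout. If this holds before a step, then $h\ge F_*/(2k)\ge n^{-2}$. Every mass is $h_0$ times the probability of a path from $A_0$. That path has $O(\ln n)$ chance steps, and so $O(\ln^3n)$ steps by (G1). By (5), each mass is at most twice the measure of its state.

The leaks processed so far, including the current edge, therefore have total flow at most $2\zeta'$. There are at most $2\zeta'/h\le k/4$ of them. If the current edge is a repeat, (G2) bounds the number of processed non-leaks by $5k/4$. At least $k/2$ edges then remain, each with flow at least $bh$. So the repeat divides $F$ by at most $1+2/(bk)$. After the step we thus have $F\ge2F_*-2\zeta'\ge F_*$, as required.

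Since $F$ stays positive, the process reaches $|A|\ge\alpha n$, with a last flow $h\ge F_*/(2n)$. The ball $B(A_0,h/h_0)$ contains $A$. A path to a state outside the short cycles meets no closed cycle, so it is also a path of $P$. By the same length bound and (5), every such state of the ball has measure at least $h/2$. ∎

For a vector $d$, put $Ed(s)=\bar d$ at terminals. At inner states, let $Ed(s)$ be $\kappa d(\mathsf z)$ plus $\lambda$ times the expectation of $d$ after one step of the chain $\pi$.

**Lemma 5.** *Let $\pi$ be good, let $r\ge0$, and let $m=(\max d+\min d)/2$. Suppose that $\operatorname{sign}(d(s)-m)\cdot(d(s)-Ed(s))$ is at most $r$ for all $s$, and at most $\kappa r$ where $\pi$ chooses a cycle edge. Then $\operatorname{sp}(d)\le(H-1)r$.*

*Proof.* Let $M=\operatorname{sp}(d)/2$ and $\varphi^\pm=\max(0,\pm(d-m))$. By convexity, both functions satisfy $\varphi\le E\varphi+r$, with $\kappa r$ in place of $r$ at chosen cycle edges. Taking the maximum over a closed cycle shows that $\varphi\le\varphi(\mathsf z)+r$ there. Thus $\varphi\le P\varphi+r+\kappa M$ everywhere.

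Choose $s^\pm$ with $\varphi^\pm(s^\pm)=M$. Iterating the inequality gives $\mu_{s^\pm}\cdot\varphi^\pm\ge M-(r+\kappa M)/\tau$. The two functions have disjoint supports, so by Lemma 4 the two left sides sum to at most $M(2-\ln^{-C_2}n)$. Hence $M\le2(r+\kappa M)\ln^{C_2+4}n$. Since $\kappa\le1/N$, the claim follows for $K\ge C_2+5$. ∎

### A.4 Following the solution

Let $\mathcal E$ be the following event: the arena is regular, and all profiles that are near-optimal at some $c$ are good. We require this for $(\beta,\nu)=(1-\theta,1)$, and for $\beta=1$ with each $\nu$ in Line 5. There are $O(H^2\Lambda)=O(\Lambda^{2K+1})$ such pairs. For large $K$ we have $\chi^{-\ell/2}\le\Lambda^{-2K-2}$. By Lemma 3, $\mathcal E$ has probability $1-O(1/\Lambda)$.

The event covers all prices at once, so the adaptive choice of $c$ causes no difficulty.

**Lemma 6.** *Assume $\mathcal E$. Let $\nu$ be a level in Line 5, let $c\in[0,1]$, and let $x^*$ be the solution for $\beta=1$. If $\operatorname{res}(x)\le\eta\nu/(2H)$, then $\operatorname{sp}(x-x^*)\le H\operatorname{res}(x)$.*

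*Proof.* We first prove the conclusion under the different hypothesis $\operatorname{sp}(x-x^*)\le\eta\nu$. Put $r=\operatorname{res}(x)$, $e=x-x^*$ and $d=Tx-Tx^*$. Then $d-e=Tx-x-g$ has span $r$, and norm at most $r$ by (3).

At a controlled state $s$, take an edge that is optimal for $x$ and one that is optimal for $x^*$. If $s$ is free, both are near-optimal. The number $d(s)$ lies between the changes in the $Q$-values of these two edges. Let $\pi$ choose the edge with the larger change if $d(s)$ is above the midrange of $d$, and the one with the smaller change otherwise. Then $\pi$ is near-optimal, and hence good.

The change in $Q_{s,i}$ is $\lambda d(s_i)+\kappa e(\mathsf z)$ on a cycle edge and $\lambda e(s_i)+\kappa e(\mathsf z)$ on any other edge. At chance states and terminals, $d=Ee$. So Lemma 5 applies, and $\operatorname{sp}(e)\le\operatorname{sp}(d)+r\le Hr$.

Now assume $\operatorname{res}(x)\le\eta\nu/(2H)$. For $t\in[0,1]$, let $x_t$ be the fixed point, modulo constants, of $u\mapsto tx+(1-t)Tu$. This is a continuous path from $x^*$ to $x$. We have
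$$\operatorname{sp}(Tx_t-x)\le\operatorname{sp}(x_t-x)+\operatorname{res}(x)=(1-t)\operatorname{sp}(Tx_t-x)+\operatorname{res}(x).$$
Hence $\operatorname{res}(x_t)=t\operatorname{sp}(Tx_t-x)\le\operatorname{res}(x)$. By the first part, $\operatorname{sp}(x_t-x^*)$ never lies in $(\eta\nu/2,\eta\nu]$. It starts at 0, so it is at most $\eta\nu/2$ at $t=1$. The first part now applies to $x$. ∎

**Lemma 7.** *Assume $\mathcal E$. For every $c$, Line 9 gives $\operatorname{sp}(r)\le\rho$.*

*Proof.* We show that $\operatorname{res}(x)\le2\gamma\nu$ after each level $\nu$. Note that $(1-\theta)^{H^5}\le\theta^2$.

At the first level, Line 7 iterates $(1-\theta)T$ from 0. Let $x^\circ$ be the fixed point of this contraction, and let $w=Tx^\circ$. Since $\|T0\|\le1$, we have $\|w\|\le1/\theta$, and so $\|w-x^\circ\|\le1$. A profile that is optimal at $x^\circ$ is good. For this profile, (1) gives $|w-Ew|\le2$, with the bound $\kappa$ at chosen cycle edges. Lemma 5 gives $\operatorname{sp}(w)\le2H$, and so $\operatorname{res}(x^\circ)\le2\theta H$. The computed $x$ is within $\theta$ of $x^\circ$ in norm. Therefore $\operatorname{res}(x)\le2\theta H+4\theta\le2\gamma$.

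Passing from $\nu$ to $\nu'=(1-\gamma)\nu$ changes $Tx$ by at most $\gamma\nu$ in norm. The new residual is at most $4\gamma\nu\le8\gamma\nu'\le\eta\nu'/(2H)$. By Lemma 6, $D=\operatorname{sp}(x-x^*)\le H\operatorname{res}(x)$.

All iterates of Line 7, and their images under $T$, stay within span $D$ of $x^*$. Let $u$ be the last iterate and $u'$ the one that would follow it. Then $\operatorname{sp}(u'-u)\le2\theta^2D$ by contraction, and $\operatorname{sp}(Tu-u')=\theta\operatorname{sp}(Tu-x)\le2\theta D$. So $\operatorname{res}(u)\le4\theta H\operatorname{res}(x)\le2\gamma\nu'$.

After the last level, removing the noise leaves a residual of at most $2\gamma\nu+2\nu\le\rho$. ∎

### A.5 Distances in the random chain

**Lemma 8.** *There is a constant $C_4$ with the following property. Fix $w\in S$, $X\subseteq S$ and $d\ge C_4(|X|+\ln n)$. With probability at least $1-e^{-d/C_4}$, every state of the random chain that has a path to $w$ with no interior state in $X$ has such a path of length at most $d$.*

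*Proof.* List the states in the order of a backward breadth-first search from $w$ through states outside $X$, followed by the remaining states. When a state is listed, reveal which edges point to it. The next state depends only on what has been revealed. So the positions of the heads in the list are independent and uniform.

Let $Y_j$ count the inner states with an edge into the first $j$ states. It is binomial with parameters $n$ and $x+qx(1-x)$, where $x=j/N$. With $j'=\min(j,N-j)$, its mean is at least $j+qj'/2-2$ and its variance is at most $2j'$. For large $C_4$, Bernstein's inequality gives
$$Y_j-|X|\ge j+qj'/4\quad\text{whenever }j'\ge d/4,$$
except with probability $Ne^{-\Omega(d)}\le e^{-d/C_4}$.

If the first $i$ layers of the search contain $j$ states, then the first $i+1$ layers contain at least $Y_j-|X|$. Thus only $O(\ln n)$ layers have $j'\ge d/4$, and at most $d/2+1$ nonempty layers have $j'<d/4$. A path starting in $X$ needs one further step. The total is at most $d$. ∎

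### A.6 Completing the proof

**Running time.** There are $O(H^7\Lambda^2)$ updates. Enumerating paths finds the short cycles in $O(n\ell2^\ell)=n\Lambda^{O(1)}$ operations.

**Soundness.** The output 0 is a lower bound. Suppose that Line 10 returns, and let $u=x-x(\mathsf z)$. Then $u(\mathsf z)=0$ and $|u(\mathsf f)-1|\le4\rho$. At inner states, $T_{0,c}V_\kappa=V_\kappa$, so (2) gives $|u(s)-V_\kappa(s)|\le2\rho+\lambda\|u-V_\kappa\|$. Hence $\|u-V_\kappa\|\le4\rho/\kappa=\varepsilon/4$, and
$$V_\kappa-\varepsilon/2\le L\le V_\kappa\le V.\tag6$$

**Convergence.** Let $g(c)$ be the number $g$ for $T_{0,c}$ and $\beta=1$. Applying (3) to $x=0$ gives $g(0)\ge0\ge g(1)$. Applying it to the solution at another price shows that $g$ is nonincreasing and 1-Lipschitz. Let $c^*$ be a zero of $g$.

Assume $\mathcal E$. If Line 10 does not return, then by Lemma 7 all entries of $r$ have the same sign and exceed $\rho$ in absolute value. By (3), so does $g(c)$. Line 11 therefore keeps $c^*$ in the interval. In the last round we would have $|g(c)|\le|c-c^*|\le\rho$. So Line 10 returns in some round.

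**The discount.** Apply Lemma 8 with $w=\mathsf f$, $X=\emptyset$ and $d=\lceil3C_4\Lambda\rceil$. Except with probability $(\varepsilon/n)^3$, every state of positive value in the random chain reaches $\mathsf f$ within $d$ steps with probability at least $b^d$. The expected time spent in inner states of positive value is then at most $db^{-d}$. For large $K$, this gives $V-V_\kappa\le\kappa db^{-d}\le(\varepsilon/n)^3$.

So the expectation of $\sum_s(V(s)-V_\kappa(s))$ in the random chain is at most $2n(\varepsilon/n)^3$. By Theorem 3, applied separately to $V$ and to $V_\kappa$, the expectation in the random game is the same. The summands are nonnegative, so Markov's inequality gives $V\le V_\kappa+\varepsilon/2$ with probability $1-O(n^{-2})$. Together with (6), this proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Separation of the values

In this subsection the classes are the level sets of $V$.

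**Lemma 9.** *Let $\mathcal D$ have a bounded density. With probability $1-O(n^{-1/2})$, the random game has the following properties.*

1. *Distinct values differ by at least $\sigma$.*
2. *Each class with value in $(0,1)$ has exactly one splitting state, and the other two classes have none.*
3. *In the quotient chain, every class has a path of length $O(\ln n)$ to an absorbing class.*

*Proof.* These properties depend only on the arena and on $V$. By Theorem 3, we may prove them for the random chain.

By Lemma 8 and a union bound, with probability $1-O(1/n)$ all finite distances to $\mathsf f$ are $O(\ln n)$, and all finite distances with interiors avoiding a set of $O(\ln n)$ states are $O(\ln^2n)$. Fix such a graph, leaving the biases random. Merge all states that cannot reach $\mathsf f$ into $\mathsf z$. The chain now reaches a terminal almost surely.

Let $u\ne u'$. By Menger's theorem there are two cases. In the first, one state $w$ lies on all paths from $\{u,u'\}$ to the terminals, and so $V(u)=V(w)=V(u')$. In the second, two disjoint paths join $\{u,u'\}$ to $\{\mathsf f,\mathsf z\}$. We show that in the second case the two values are separated with high probability.

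*The two paths can be chosen short.* Say $u\ne\mathsf z$. Take a shortest path from $u$ to $\mathsf f$, and let $X$ consist of its states, $u'$ and $\mathsf z$. For each ordered pair in $X$, add a shortest connecting path with interior outside $X$, if there is one. The resulting subgraph has $O(\ln^4n)$ states.

A single state separating $\{u,u'\}$ from the terminals in this subgraph would lie on the first path, and hence in $X$. The full graph has a path from $\{u,u'\}$ to a terminal that avoids this state. Cut that path at its visits to $X$ and replace each piece by the added path. This gives a path in the subgraph that still avoids the state, a contradiction. So the subgraph contains two disjoint paths.

*The values are separated.* Let $P$ be the transition matrix on the remaining inner states, and let $p$ be the vector of biases. By Cramer's rule,
$$Z(p)=\det(I-P)\quad\text{and}\quad A(p)=Z(p)\,(V(u)-V(u'))$$
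are affine in each bias separately.

Obtain $p^*$ from $p$ by setting the $k=O(\ln^4n)$ biases on the two paths to 0 or 1, so that both paths are followed surely. The chain still reaches a terminal almost surely, and the two values become 0 and 1. So $|A(p^*)|=Z(p^*)$. Moreover, $Z(p^*)$ is the principal minor of $I-P$ on the states off the paths. Deleting one state multiplies such a determinant by an expected number of visits from that state to itself, which is at least 1. Thus $Z(p^*)\ge Z(p)$, and
$$|V(u)-V(u')|\ge|A(p)|/|A(p^*)|.$$

Let $h$ be affine, $x^*\in[0,1]$ and $t\le1/2$. Any $x\in[0,1]$ with $|h(x)|<t|h(x^*)|$ is within $2t$ of the root of $h$. Change $p^*$ back to $p$ one coordinate at a time, and apply this with $t=n^{-3}$. As the density is bounded, the ratio above is at least $n^{-3k}\ge\sigma$, except with probability $O(kn^{-3})$. A union bound over all pairs proves property 1. It also shows that equal values occur only in the first case of Menger's theorem.

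*Splitting states.* A splitting state has its value strictly between those of its two heads, so that value is neither 0 nor 1. Only splitting states have edges of the chain that leave their class. A shortest path to $\mathsf f$ therefore shows that every intermediate class has a splitting state, and it also gives property 3.

Suppose that two splitting states $u\ne u'$ have equal values. Then one state $w$ separates them from the terminals, and we may assume $w\ne u$. Both heads of $u$ then have the value $V(w)$, so $u$ is not splitting. This contradiction proves property 2. ∎

### B.2 Correctness and success of Algorithm 2

**Running time.** Apart from Algorithm 1 and sorting, the algorithm takes linear time.

**Correctness.** Suppose that all checks pass. Let $W$ be the probability of reaching the top class in the quotient chain. The expected absorption time is at most $db^{-d}$, so $\|W-\tilde W\|\le rd\,b^{-d}$. By Step 3, $W$ is strictly increasing on the classes. Viewed as a vector on $S$, it satisfies $\mathcal BW=W$ by Step 2.

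Under Minimizer's output strategy, $W$ is a supermartingale. So the goal is reached with probability at most $W$.

Now fix Maximizer's output strategy and any memoryless reply. Then $W$ is a submartingale, and it is constant on each recurrent class of the resulting chain. If this constant is positive, the recurrent class lies in the attractor and uses no deleted edge. Its earliest state in the attractor must then be $\mathsf f$. So the goal is reached with probability at least $W$. Hence $W=V$, and both strategies are optimal.

**Success.** Assume the conclusions of Theorem 1 and Lemma 9. The computed classes are then the level sets of $V$, so Steps 1 and 2 pass. In Step 3 we have $r\le\sigma^2$ and $db^{-d}=n^{O(1)}$, while the gaps are at least $\sigma-\sigma^2$. So this step passes too.

Suppose that Step 4 fails. Among the states outside the attractor, let $Y$ consist of those of largest value. This value is positive. Each chance state of $Y$ has both heads in $Y$, and each Minimizer state of $Y$ has a head in $Y$. Each head of a Maximizer state of $Y$ is in $Y$ or has a smaller value. Lowering $V$ slightly on $Y$ thus gives a nonnegative $U$ with $\mathcal BU\le U$. This contradicts the minimality of $V$. ∎

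## C Proof of Theorem 4

By Theorem 3, we may compute the expectations of $V(1)$ and $V_\kappa(1)$ in the random chain. Run this chain from state 1, revealing each head when its edge is first used.

**The iterates are small.** Each step enters $\mathsf f$ with probability at most $1/N$. For $\kappa=1/(k+1)$ and $k\ge1$, this gives $\mathbb E V_\kappa(1)\le\sum_{j\ge1}\lambda^j/N=k/N$. In the game, induction shows that $\lambda^kL_k\le V_\kappa$. Hence $\mathbb EL_k(1)\le ek/N$.

**The value is not small.** Each revealed head is $\mathsf f$ with probability $1/N$. So $\mathbb EV(1)$ is the expected number of revealed heads divided by $N$. Let $c_1<\alpha$ be a small constant. Almost surely, the run reveals fewer than $c_1n$ heads only in one of three cases.

1. It reaches a terminal before then. This has probability at most $2c_1$.
2. It closes a cycle of controlled states before then. The states of that cycle were discovered in consecutive revelations. At any given revelation, the current streak of newly discovered controlled states has expected length at most $1/q$. So this case has probability at most $c_1/q$.
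3. It enters a recurrent class with between 1 and $c_1n$ chance states. All their edges have their ends in this class, which violates (G2). The count for (G2) in Lemma 3 applies to a uniformly random profile, with all controlled states treated as free and with the probability $2^{-k}$ in place of Lemma 2. So this case has probability $O(n^{-1/2})$.

For small $c_1$ it follows that $\mathbb EV(1)\ge c_1/2$.

Take $k=\lfloor c_1n/(4e)\rfloor$. In the game, the variable $V(1)-L_k(1)$ lies in $[0,1]$ and has expectation at least $c_1/4$. It is therefore at least $c_1/8$ with probability at least $c_1/8$. Since $L_k$ increases with $k$, the theorem holds with $c_0=c_1/(4e)$. ∎
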